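# A closed-form law for UCB data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a closed form for the joint law of the numbers of pulls and the sample means in a $K$-armed UCB experiment. One solves the fluid equations with $K$ independent random exploration constants of an explicit density, and adds an exponential variable to one randomly chosen arm. For fixed-horizon UCB1 with $1$-sub-Gaussian rewards, the error is $O(n^{-1/2}\log^3 n)$ uniformly over the arm gaps, where $n$ is the smallest typical sample size. Up to logarithms, this is the Berry–Esseen rate for i.i.d. data. The Gaussian approximation, in contrast, has error of order $(\log T)^{-1/2}$ even when $n$ is proportional to the horizon $T$. For anytime UCB1 the same law holds with an additional error $(\log T)^{-3/2+o(1)}$. We deduce (1) explicit confidence intervals with this accuracy, (2) the leading undercoverage of two-sided Wald intervals, and (3) a formula for the sample bias beyond its leading order.

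*Key Words:* multi-armed bandit, UCB, sample adaptivity, Berry–Esseen rate, first passage, confidence intervals, sample bias

## 1 Introduction

Upper confidence bound (UCB) algorithms were designed to minimize regret (Lai and Robbins 1985, Auer et al. 2002), but the data they collect are also used for estimation and testing. These data are not i.i.d. An arm that performs poorly is sampled less, which biases its sample mean (Nie et al. 2018, Shin et al. 2019). To first order the picture is now clear. The numbers of pulls concentrate around the solution of a deterministic fluid system, and the sample means are asymptotically normal (Kalvit and Zeevi 2021, Fan and Glynn 2022, Khamaru and Zhang 2024, Han et al. 2024). Chen and Lu (2025), our starting point, prove a joint CLT for these quantities with two arms. They observe that the convergence is far slower than for i.i.d. samples, and they propose a heuristic data-generating model to predict the first correction.

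The existing approximations have only logarithmic accuracy. For Gaussian rewards, Han et al. (2024) bound the Kolmogorov distance of the $Z$-statistic from normality by $O((\log\log T/\log T)^{1/6})$. Wang et al. (2026) find the leading term of the bias at fixed gaps. For tied Gaussian arms, they show that one-sided tests are distorted at order $(\log T)^{-1/2}$ and that this term cancels in two-sided tests. The expansion parameter for UCB1 is $(2\log T)^{-1/2}$, which is $0.21$ at $T=10^5$ and still $0.15$ at $T=10^{10}$. Each further correction therefore gains little. Other approaches reweight the data (Deshpande et al. 2018, Hadad et al. 2021) or change the algorithm (Halder et al. 2026), and a less variable allocation must be paid for in regret (Chen and Lu 2026).

This paper shows that no expansion is needed. The law of UCB data can be written down directly.

**The problem (informal).** There are $K$ arms with means $\mu_i$ and variances $\sigma_i^2$. At time $t$, the algorithm pulls the arm that maximizes its sample mean plus $f_t/\sqrt{\text{number of pulls}}$. Let $f=f_T$. We want an explicit law for the final counts $N_i$ and the $Z$-statistics $Z_i$. It should depend on the reward distributions only through their means and variances, hold in every gap regime, and be about as accurate as the CLT is for i.i.d. data.

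### 1.1 Contributions

For unit variances, our law is as follows. Draw independent $R_1,\dots,R_K$ with density proportional to $\phi(r-f)/r$ on $[f/10,2f]$, where $\phi$ is the standard normal density. Solve

$$\mu_i+\frac{R_i}{\sqrt{N_i}}=L\quad(1\le i\le K),\qquad \sum_i N_i=T .$$

Choose one arm $A$ with probability proportional to $N_i/(L-\mu_i)$. With $\mathcal E$ a standard exponential variable, put

$$Z_i=R_i-f+\mathbf 1\{A=i\}\,\mathcal E/R_i .$$

Theorem 3.1 bounds the distance between this law and the true one. When all arms receive $\Theta(T)$ pulls, the bound is $\tilde O(T^{-1/2})$ for fixed-horizon UCB1 and $(\log T)^{-3/2+o(1)}$ for anytime UCB1. We draw three consequences.

**Confidence intervals.** In the real experiment, $R_i$ is the standardized distance from $\mu_i$ to the lowest index that arm $i$ ever had. Its approximate law does not involve the gaps. Inverting it gives intervals as short as Wald's to first order, whose coverage error is bounded as in Theorem 3.1.

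**The Wald interval.** We obtain a two-term Edgeworth expansion for $Z_i$. For nearly tied arms, it shows that two-sided Wald intervals undercover by an explicit multiple of $1/\log T$, under both versions of UCB1.

**The sample bias.** The bias formula conjectured by Chen and Lu (2025) is the leading term of an explicit integral. For fixed-horizon UCB1 with nearly tied arms, that integral gives the bias with polynomially small relative error.

### 1.2 Technical overview

The perturbation analysis of Chen and Lu (2025) and the empirical fluid approximation of Wang et al. (2026) both treat the current indices as equal. On the scale of the $Z$-statistics, this is true only up to an error of order $1/f$. The algorithm equalizes the *running minima* of the indices much more precisely. When $f_t$ is constant, all arms but one are waiting where their index first fell to a common level. The remaining arm is on an excursion above that level.

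We solve this system for Brownian rewards. Scale invariance and a change of measure give the factor $\phi(r-f)/r$ for each waiting arm. The Ornstein–Uhlenbeck scale function gives the same factor for the running arm, together with an exponential excursion height. The constraint $\sum_iN_i=T$ contributes a Jacobian, which is the probability of choosing $A$.

We then pass to general rewards by strong approximation. The allocation is discontinuous in the reward paths, so small errors occasionally move it a long way. We bound the probability of such moves conditionally on the outcome, and this preserves the rate $n^{-1/2}$ up to logarithms.

Several ingredients have precedents.

- Describing an index policy by running minima is classical for Gittins indices (Whittle 1980, Mandelbaum 1987, El Karoui and Karatzas 1994).
- For a single Brownian motion, $\phi(r-f)/r$ is the shape of the tangent approximation at a square-root boundary (Jennen and Lerche 1981, Jennen 1985). Related approximations are used for repeated significance tests (Siegmund 1985, Takahashi 1987).
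- Representing a fixed-time allocation by independent variables parallels the multidimensional arcsine law of Barlow et al. (1989).

**Additional notation.** We write $\Phi$ for the standard normal distribution function, and $\vee$, $\wedge$ for maximum and minimum. Positive constants $c,C$ may change from line to line. They depend only on the constants $K,\bar\Delta,\underline\sigma,s,\rho$ of Section 2, as do the constants implicit in $O(\cdot)$ and $\asymp$. The symbol $\tilde O$ hides logarithmic factors.

**Organization of the paper.** Section 2 gives the model, Section 3 the main theorem and Section 4 its implications. The proofs are in the appendices.

## 2 Preliminary

**The MAB model.** There are $K\ge2$ arms with independent i.i.d. reward sequences. Arm $i$ has mean $\mu_i$ and variance $\sigma_i^2$, and $\bar\mu_i(k)$ is the average of its first $k$ rewards. We order the arms so that $\mu_1\ge\dots\ge\mu_K$, and put $\Delta_i=\mu_1-\mu_i$. The reward distributions may depend on the horizon $T$.

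**Assumption 2.1 (Bandit environment).** There are positive constants $\bar\Delta,\underline\sigma,s$ such that $\Delta_K\le\bar\Delta$ and $\sigma_i\ge\underline\sigma$, and such that a reward $X$ of arm $i$ satisfies $\mathbb Ee^{\theta(X-\mu_i)}\le e^{\theta^2s^2/2}$ for all real $\theta$.

**The UCB algorithms.** Let $N_{i,t}$ be the number of pulls of arm $i$ up to time $t$. The algorithm first pulls each arm once. At each time $K<t\le T$ it pulls an arm maximizing

$$\bar\mu_i(N_{i,t-1})+f_t/\sqrt{N_{i,t-1}},$$

with ties broken arbitrarily. The sequence $(f_t)$ may depend on $T$. We write $f=f_T$ and $\gamma_i=f/\sigma_i$.

**Assumption 2.2 (Exploration function).** We have $f^2\le T$. For a constant $\rho>0$ and some $\beta\in[0,1/4]$, which may depend on $T$,

$$f_t^2\ge\rho s^2\log t\qquad\text{and}\qquad (t/T)^\beta f\le f_t\le f\qquad(K<t\le T).$$

**Remark 2.1.** *Fixed-horizon UCB1*, studied by Han et al. (2024), has $f_t=\sqrt{2\log T}$ and $\beta=0$. *Anytime UCB1* has $f_t=\sqrt{2\log t}$. By concavity of the logarithm on $[1,\log T]$, it satisfies the assumption with $\beta=\log\log T/\log T$ for large $T$. In both cases $\rho=2/s^2$.

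The fluid counts $n_i$ make $\mu_i+f/\sqrt{n_i}$ the same for all arms and satisfy $\sum_in_i=T$. Thus $n_1\ge\dots\ge n_K$, $n_1\ge T/K$, and

$$n_i^{-1/2}=n_1^{-1/2}+\Delta_i/f,\qquad n_i\asymp T\wedge(f^2/\Delta_i^2)\ge cf^2. \tag{1}$$

Let $N_i=N_{i,T}$. Define the index with exploration constant $f$, and its lowest observed value, by

$$I_i(k)=\bar\mu_i(k)+f/\sqrt k,\qquad \underline I_i=\min_{1\le k\le N_i}I_i(k).$$

We study the counts $N_i$ together with

$$Z_i=\frac{\sqrt{N_i}\,(\bar\mu_i(N_i)-\mu_i)}{\sigma_i},\qquad R_i=\frac{\sqrt{N_i}\,(\underline I_i-\mu_i)}{\sigma_i}.$$

## 3 Main Result

For $\gamma>0$ define the probability density

$$g_\gamma(r)=\frac{\phi(r-\gamma)}{z_\gamma\,r}\,\mathbf 1\{\gamma/10\le r\le2\gamma\},$$

where $z_\gamma$ is the normalizing constant.

**The closed-form model.**

1. Draw independent $R_i^\circ\sim g_{\gamma_i}$, $i=1,\dots,K$.
2. Let $(L,N^\circ)$ be the unique solution of
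$$\mu_i+\sigma_iR_i^\circ/\sqrt{N_i^\circ}=L\quad(1\le i\le K),\qquad\sum_iN_i^\circ=T. \tag{2}$$
3. Given $R^\circ$, choose $A^\circ=i$ with probability
$$p_i=\frac{N_i^\circ/(L-\mu_i)}{\sum_jN_j^\circ/(L-\mu_j)}.$$
4. With $\mathcal E$ an independent standard exponential variable, put $Z_i^\circ=R_i^\circ-\gamma_i+\mathbf 1\{A^\circ=i\}\,\mathcal E/R_i^\circ$.

Fix $m\in\{1,\dots,K\}$. Let $V=(N_i,Z_i,R_i)_{i\le m}$ collect the statistics of the best $m$ arms, and let $V^\circ$ be its counterpart in the model. If $m=1$, the count $N_1$ is omitted from both. Put

$$\varepsilon=n_m^{-1/2}+\frac\beta f,\qquad \bar n=\begin{cases}T,&\beta=0,\\ n_K,&\beta>0,\end{cases}\qquad \mathrm{err}_m=\varepsilon\log^3\frac1\varepsilon+\bar n^{-\rho/3}.$$

**Theorem 3.1 (Closed-form law).** *There are positive constants $C,T_0,\beta_0$, depending only on $K,\bar\Delta,\underline\sigma,s,\rho$, with the following property. Under Assumptions 2.1 and 2.2, if $T\ge T_0$ and $\beta\le\beta_0$, then*

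$$\sup_{\mathcal Q}\big|\mathbb P(V\in\mathcal Q)-\mathbb P(V^\circ\in\mathcal Q)\big|\le C\,\mathrm{err}_m,$$

*where the supremum is over all products of intervals $\mathcal Q$.*

For fixed-horizon UCB with $\rho\ge3/2$, the bound is

$$C\,n_m^{-1/2}\log^3n_m .$$

This includes UCB1 with $1$-sub-Gaussian rewards, lattice or not. Arms with smaller samples do not affect the accuracy for the best $m$ arms.

For anytime UCB1 with $\rho\ge 3/2$ and $m=K$, the bound is

$$C\,n_K^{-1/2}\log^3n_K+C\,(\log\log T)^4(\log T)^{-3/2}.$$

With two arms, the theorem gives the law of $N_2$, and hence of the pseudo-regret $\Delta_2N_2$. For $0<x<T$,

$$\mathbb P(N_2\le x)=\mathbb P\Big(\frac{\sigma_2R_2^\circ}{\sqrt x}-\frac{\sigma_1R_1^\circ}{\sqrt{T-x}}\le\Delta_2\Big)+O(\mathrm{err}_2).$$

**Remark 3.1 (The joint CLT).** At $R_j^\circ=\gamma_j$, system (2) is the fluid system, and $p_i$ equals

$$p_i^\star=n_i^{3/2}\Big/\sum_jn_j^{3/2}.$$

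By (14) below, the linearization of $N_i^\circ-n_i$ at this point is $\frac2f\sum_j(\mathbf 1\{i=j\}-p_i^\star)\,n_j\sigma_j(R_j^\circ-\gamma_j)$. This is the linear relation behind the two-arm CLT of Chen and Lu (2025), and behind the $K$-arm version that they state without proof.

## 4 Implications

The assumptions of Theorem 3.1 hold throughout this section. The proofs are in Appendix B.

### 4.1 Confidence intervals

Let $q_\alpha(\gamma)$ be the $\alpha$-quantile of $g_\gamma$, and let $\hat\sigma_k$ be the sample standard deviation of arm $k$. Define

$$\hat\mu_k(\alpha)=\underline I_k-\frac{\hat\sigma_k\,q_\alpha(f/\hat\sigma_k)}{\sqrt{N_k}},$$

with any convention when $\hat\sigma_k=0$. This uses only $f$ and the rewards of arm $k$.

**Corollary 4.1.** *For $\mathcal K\subseteq\{1,\dots,m\}$ and fixed levels $\alpha_k\in(0,1)$,*

$$\Big|\mathbb P\big(\hat\mu_k(\alpha_k)\le\mu_k\text{ for all }k\in\mathcal K\big)-\prod_{k\in\mathcal K}\alpha_k\Big|\le C\,\mathrm{err}_m,$$

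*where $C$ may also depend on the levels. In particular, $[\hat\mu_k(1-\alpha/2),\hat\mu_k(\alpha/2)]$ misses $\mu_k$ on each side with probability $\alpha/2+O(\mathrm{err}_k)$. With probability $1-O(\mathrm{err}_k)$, its length is $1+O(1/f)$ times that of the Wald interval.*

The intervals of different arms thus cover independently, up to the stated error, although the counts sum to $T$.

### 4.2 The Wald interval

**Corollary 4.2.** *Let*

$$c_k^\star=(1-p_k^\star)^2(1+3p_k^\star)+3(p_k^\star)^2\sum_{j\ne k}p_j^\star\sqrt{n_j/n_k}.$$

*Then, uniformly in $z$,*

$$\mathbb P(Z_k\le z)=\Phi(z)+\phi(z)\Big(\frac{1-p_k^\star}{\gamma_k}-\frac{c_k^\star z}{\gamma_k^2}\Big)+O(f^{-3}+\mathrm{err}_k).$$

The first correction cancels in a two-sided interval, as Wang et al. (2026) observed. The second does not. For $z>0$,

$$\mathbb P(|Z_k|\le z)=2\Phi(z)-1-\frac{2c_k^\star\sigma_k^2\,z\phi(z)}{f^2}+O(f^{-3}+\mathrm{err}_k).$$

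Since $c_k^\star>0$, this term always lowers the coverage. For $K$ tied arms under either version of UCB1, the undercoverage is

$$\Big(1-\frac1K\Big)\Big(1+\frac2K\Big)\frac{\sigma_k^2\,z\phi(z)}{\log T}+O\Big(\frac{(\log\log T)^4}{(\log T)^{3/2}}\Big).$$

### 4.3 The sample bias

**Corollary 4.3.** *For each arm $k$, with $m=k\vee2$,*

$$\sqrt{n_k}\,\bigg|\mathbb E\bar\mu_k(N_k)-\mu_k+2\sigma_k\,\mathbb E\frac{1-p_k}{R_k^\circ\sqrt{N_k^\circ}}\bigg|\le C\varepsilon\log^{7/2}\frac1\varepsilon+C\sqrt{n_k}\;\bar n^{-\rho/3}.$$

Setting each $R_j^\circ=\gamma_j$ in the expectation gives the bias $-2\sigma_k^2(1-p_k^\star)/(f\sqrt{n_k})$. This is the leading term conjectured for two arms by Chen and Lu (2025) and established at fixed gaps by Wang et al. (2026).

Corollary 4.3 is aimed at vanishing gaps. Under fixed-horizon UCB1 with $n_K\asymp T$ and $\rho>3/2$, its right side is polynomially small in $T$, so it determines the bias to every order in $1/f$. For two tied arms of variance $\sigma^2$, Taylor expansion gives

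$$-\frac{2\sigma}{\sqrt T}\,\mathbb E\frac{(R_2^\circ/R_1^\circ)^2}{\sqrt{(R_1^\circ)^2+(R_2^\circ)^2}}=-\frac{\sigma^2}{f\sqrt{T/2}}\Big(1+\frac{21\sigma^2}{4f^2}+O(f^{-4})\Big).$$

At $T=10^5$ and $\sigma=1$, the second term is $23\%$ of the first.

## 5 Conclusion

The final counts and sample means of a UCB experiment are described by $K$ independent variables, one random arm and one exponential variable. For the fixed-horizon algorithm, this description is as accurate as the classical CLT, up to logarithms.

We have not obtained polynomial accuracy for anytime UCB1. There the indices of the waiting arms rise at different speeds, which produces the term $\beta/f$ in our bound. We also keep $K$ fixed, and we do not treat exploration slower than $\sqrt{\log t}$ or exponents $\beta>\beta_0$.

## Appendix A. Proof of Theorem 3.1

Throughout, $T$ is sufficiently large. Put

$$\ell=\log(1/\varepsilon),\qquad\varepsilon_j=\varepsilon\vee n_j^{-1/2},\qquad b_j=\ell\varepsilon_j/\sqrt{n_j}.$$

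Then $b_1\le\dots\le b_K$, and $\varepsilon_j=\varepsilon$ for $j\le m$. By (1) and Assumption 2.2,

$$1\le\ell\le Cf^2,\qquad\varepsilon_j\le C/f,\qquad\varepsilon_j\sqrt{n_j}\le\varepsilon\sqrt{n_{j\wedge m}}. \tag{3}$$

A quantity is *negligible*, written $\mathsf{neg}$, if its absolute value is at most $Cf^Ce^{-0.4f^2/s^2}$. Negligible quantities are $O(T^{-\rho/3})$, and they remain negligible when multiplied by powers of $f$ or $\ell$.

### A.1 Helper lemmas

**Lemma A.1 (Classical facts).** *Let $S_k=k(\bar\mu_j(k)-\mu_j)$.*

*(a) $\mathbb P(\max_{k\le n}|S_k|\ge x)\le2e^{-x^2/(2s^2n)}$. Hence, for any $u>0$, the probability that $|S_k|\ge0.9x\sqrt k$ for some $k\in[u,1.01u]$ is at most $2e^{-0.4x^2/s^2}$. The same bounds hold for standard Brownian motion with $s=1$.*

*(b) For each $n\ge2$, the sums can be coupled with a standard Brownian motion $B$ so that, for all $x\ge0$,*
$$\mathbb P\Big(\max_{k\le n}|S_k-\sigma_jB(k)|>C(\log n+x)\Big)\le e^{-x}.$$

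*(c) A unit-variance Brownian motion started at $y>0$, with drift at most $\theta\ge0$, stays positive for time $w$ with probability at most $y(w^{-1/2}+2\theta)$.*

Part (a) is Doob's inequality. Part (b) is the theorem of Komlós et al. (1976) in the uniform form of Sakhanenko (1984). His constant is controlled by any $\theta>0$ with $\theta\,\mathbb E|S_1|^3e^{\theta|S_1|}\le\sigma_j^2$, and Assumption 2.1 provides such a $\theta$ depending only on $s$ and $\underline\sigma$. For (c), the probability under constant drift $\theta$ is $\Phi\big(\frac{\theta w+y}{\sqrt w}\big)-e^{-2\theta y}\Phi\big(\frac{\theta w-y}{\sqrt w}\big)$.

Let $\mathcal G_1$ be the event that

$$\sqrt k\,|\bar\mu_j(k)-\mu_j|\le0.9f_t\quad\text{for all }j\text{ and all }k\le t\le T\text{ with }t\ge n_K^{0.9}.$$

**Lemma A.2 (Localization).** *We have $\mathbb P(\mathcal G_1^c)\le C\bar n^{-0.35\rho}$. There are constants $c_1\le1\le C_1$ such that, on $\mathcal G_1$ and for every arm $j$:*

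*(a) $N_j\le C_1n_j$;*

*(b) $N_{j,t}\ge c_1(t/T)\,n_j$ for $2T^{0.9}\le t\le T$;*

*(c) for every $N\le T$, each minimizer of $I_j$ on $\{1,\dots,N\}$ exceeds $N/400$.*

The proof is in Section A.5.

**Windows and levels.** Let $\mathcal W_j=[\kappa n_j,n_j/\kappa]$. The constant $\kappa>0$ depends only on $K,c_1,C_1$, and is small enough for the containments in $\mathcal W_j$ asserted below. Let

$$\mathcal L=\Big[\mu_1+\frac f{10\sqrt T},\ \mu_1+2f\sqrt{\frac KT}\Big],\qquad r_j(\lambda,u)=\frac{(\lambda-\mu_j)\sqrt u}{\sigma_j}.$$

The level $L$ in (2) always lies in $\mathcal L$. For $\lambda\in\mathcal L$, (1) gives $\lambda-\mu_j\asymp f/\sqrt{n_j}$.

Call $u>0$ *regular* for arm $j$ at level $\lambda$ if $r_j(\lambda,u)\in[\gamma_j/10,2\gamma_j]$. The regular values form an interval $[\bar u/400,\bar u]$ with $\bar u\asymp n_j$. We require $[\bar u/400^2,2\bar u]\subset\mathcal W_j$.

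**Brownian indices.** Couple the arms, independently, with Brownian motions $B_j$ by Lemma A.1(b), taking $n=\lceil n_j/\kappa\rceil$. Define

$$J_j(u)=\mu_j+\frac{\sigma_jB_j(u)}u+\frac f{\sqrt u},\qquad M_j(u)=\min_{\kappa n_j\le v\le u}J_j(v),\qquad D_j(u)=\frac{\sqrt u\,(J_j(u)-M_j(u))}{\sigma_j}.$$

Let $\tau_j(\lambda)=\inf\{u\ge\kappa n_j:J_j(u)\le\lambda\}$. Let $G_j(\lambda,H)$ be the length of the interval $\{u\in\mathcal W_j:|M_j(u)-\lambda|\le H\}$.

Let $\mathcal G_2$ be the event that, for all $j$, the coupling error is at most $C(\ell+\log n_j)$ and

$$|B_j(u)-B_j(v)|\le C\sqrt{\ell(|u-v|+\varepsilon^2n_j)}\qquad(0\le u,v\le n_j/\kappa).$$

Lemma A.1 and a union bound over a grid of mesh $\varepsilon^2n_j$ give $\mathbb P(\mathcal G_2^c)\le C\varepsilon$.

On $\mathcal G_2$, for $u\le v$ in $\mathcal W_j$ and $x=(v-u)/n_j$,

$$\sqrt{n_j}\,\Big|\frac{B_j(u)}u-\frac{B_j(v)}v\Big|+\Big|\frac{B_j(u)}{\sqrt u}-\frac{B_j(v)}{\sqrt v}\Big|\le C\sqrt{\ell(x+\varepsilon^2)}. \tag{4}$$

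We have $f\le C\sqrt{n_j}$. We also have $n_j^{-1/2}\log n_j\le2\ell\varepsilon_j$, as one sees by treating $n_j\le\varepsilon^{-2}$ and $n_j>\varepsilon^{-2}$ separately. Hence, on $\mathcal G_2$,

$$|I_j(k)-J_j(u)|\le Cb_j\qquad\text{for }k,u\in\mathcal W_j\text{ with }k\text{ an integer and }|k-u|\le1. \tag{5}$$

The exploration bonus falls by at least $cfx/\sqrt{n_j}$ between $u$ and $v$. So (3), (4) and the arithmetic–geometric mean inequality give, on $\mathcal G_2$,

$$\sqrt{n_j}\,\big(J_j(u)-J_j(v)\big)\ge cfx-C\ell/f. \tag{6}$$

By (5), this also holds for $I_j$ at integer arguments. It holds for $M_j$ too, because $M_j(u)=J_j(u')$ for some $u'\le u$, while $M_j(v)\le J_j(v)$. Therefore, on $\mathcal G_2$,

$$G_j(\lambda,H)\le C_2\,n_j\big(\ell/f^2+H\sqrt{n_j}/f\big)\qquad\text{for all }\lambda\text{ and all }H>0. \tag{7}$$

### A.2 Proof of Theorem 3.1

We state three intermediate results and deduce the theorem from them. The first says that the algorithm equalizes running minima.

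**Proposition A.3 (Equalization).** *There is a constant $C_3$ such that, on $\mathcal G_1\cap\mathcal G_2$ and for all $i,j$,*

$$|M_i(N_i)-M_j(N_j)|\le h_{i\vee j},\qquad\text{where }h_j=C_3b_j.$$

The second solves the system in which the running minima are exactly equal. For $\lambda\in\mathcal L$ and an arm $a$, consider the counts

$$\nu_j=\tau_j(\lambda)\quad(j\ne a),\qquad\nu_a=T-\sum_{j\ne a}\nu_j.$$

Call $(\lambda,a)$ an *equilibrium* if these counts are all regular at level $\lambda$ and $M_a(\nu_a)=\lambda<J_a(\nu_a)$. In that case $M_j(\nu_j)=\lambda$ for every $j$.

When an equilibrium $(\Lambda,A)$ exists, put $\tilde R_j=r_j(\Lambda,\nu_j)$ and $\tilde D=D_A(\nu_A)$. Then $(\Lambda,\nu)$ solves (2) with $\tilde R$ in place of $R^\circ$, and

$$\tilde Z_j:=B_j(\nu_j)/\sqrt{\nu_j}=\tilde R_j-\gamma_j+\mathbf 1\{A=j\}\tilde D.$$

Write $\Theta=(\tilde R,\tilde D)$ and $\Theta^\circ=(R^\circ,\mathcal E/R^\circ_{A^\circ})$.

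**Proposition A.4 (Solution of the Brownian system).** *Almost surely there is at most one equilibrium, and the probability that there is none is negligible. For every arm $a$ and Borel set $\mathcal S$,*

$$\mathbb P(A=a,\Theta\in\mathcal S)=\mathbb P(A^\circ=a,\Theta^\circ\in\mathcal S)+\mathsf{neg}. \tag{8}$$

*Moreover, for $j\ne a$ and $H,w>0$,*

$$\mathbb P\big(A=a,\Theta\in\mathcal S,G_j(\Lambda,H)>w\big)\le CHn_j\Big(\frac1{\sqrt w}+\frac f{\sqrt{n_j}}\Big)\mathbb P(A^\circ=a,\Theta^\circ\in\mathcal S)+\mathsf{neg}. \tag{9}$$

From now on, multiply the count coordinate of arm $k$ in $V$ and $V^\circ$ by $f/n_{k\vee2}$. This does not change the statement of the theorem.

**Lemma A.5 (Anti-concentration).** *For every coordinate $Y$ of $V^\circ$, every arm $a$ and every interval $\mathcal J$,*

$$\mathbb P(A^\circ=a,\ Y\in\mathcal J)\le C\,(n_a/T)\,|\mathcal J|.$$

*Proof of Theorem 3.1.* Let $\tilde V$ be the vector built from $(\nu,\tilde Z,\tilde R)$, scaled in the same way. By (8), its law is within negligible total variation distance of the law of $V^\circ$. We work on the event that $\mathcal G_1\cap\mathcal G_2$ holds and the equilibrium exists. Its complement has probability $O(\mathrm{err}_m)$. Write $G_j(H)=G_j(\Lambda,H)$.

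*Step 1: comparing the counts.* The deviations $N_j-\nu_j$ sum to zero. Suppose $(N_i-\nu_i)(N_j-\nu_j)\le0$. Then $\Lambda$ lies between $M_i(N_i)$ and $M_j(N_j)$. By Proposition A.3, both are within $h_{i\vee j}$ of $\Lambda$, so

$$|N_j-\nu_j|\le G_j(h_{i\vee j}).$$

This gives two bounds, valid for every $k$:

$$|N_k-\nu_k|\le\sum_{j\ge k}G_j(h_j),\qquad|N_k-\nu_k|\le\sum_{j\ne A}G_j(h_{j\vee A}). \tag{10}$$

For the first bound, if some arm $i<k$ deviates in the direction opposite to $k$, then $|N_k-\nu_k|\le G_k(h_k)$. Otherwise all the opposite arms have $j>k$. Each of them deviates by at most $G_j(h_j)$, and together they deviate by at least $|N_k-\nu_k|$.

For the second bound, sum over the arms that deviate in the direction opposite to $A$, choosing either direction if $N_A=\nu_A$. Their total deviation is at least that of any single arm.

Let $\Xi=\max_k|N_k-\nu_k|/n_{k\wedge m}$. The first bound in (10), with (3) and (7), gives $\Xi\le C\ell/f^2$. Using the first bound for $k>A$ and the second for $k\le A$ gives

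$$\Xi\le\sum_{j\ne A}\frac{G_j(h_{j\vee A})}{n_{(j\vee A)\wedge m}}. \tag{11}$$

*Step 2: comparing the vectors.* We claim that

$$\|V-\tilde V\|_\infty\le C\big(\ell\varepsilon+\sqrt{\ell\,\Xi}\big). \tag{12}$$

Since $\Xi\le C\ell/f^2$, we have $f\Xi\le C\sqrt{\ell\Xi}$. The scaled counts differ by at most $Kf\Xi$. For arm 1 this uses $|N_1-\nu_1|\le\sum_{k\ge2}|N_k-\nu_k|$ and $m\ge2$. The $Z$-coordinates are covered by (4) and (5). Finally,

$$\sigma_k(R_k-\tilde R_k)=\sqrt{N_k}\,\big(\underline I_k-M_k(\nu_k)\big)+(\sqrt{N_k}-\sqrt{\nu_k})(\Lambda-\mu_k).$$

The last term is $O(f\Xi)$. Lemma A.2 and (5) give $|\underline I_k-M_k(N_k)|\le Cb_k$. The difference $|M_k(N_k)-M_k(\nu_k)|$ is at most the oscillation of $J_k$ between these two counts. By (4), this is at most $C\big(f\Xi+\sqrt{\ell(\Xi+\varepsilon^2)}\big)/\sqrt{n_k}$. This proves (12).

*Step 3: simplifying the tail bound.* For $j\ne a$, we claim that

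$$\mathbb P\big(\mathcal G_2,A=a,\Theta\in\mathcal S,G_j(H)>w\big)\le C\sqrt\ell\,\frac{Hn_j}{\sqrt w}\,\mathbb P(A^\circ=a,\Theta^\circ\in\mathcal S)+\mathsf{neg}. \tag{13}$$

If $w\le2C_2\ell n_j/f^2$, this follows from (9). For larger $w$, the event is empty by (7) unless $w\le2C_2Hn_j^{3/2}/f$. In that case $Hn_j/\sqrt w\ge cf\sqrt{w/n_j}\ge c$, and (13) follows from (8).

*Step 4: summing over scales.* Fix $\mathcal Q$, and let $d$ be the distance from $\tilde V$ to the nearest of the at most $6m$ hyperplanes that bound it. If exactly one of $V,\tilde V$ lies in $\mathcal Q$, then $d\le\|V-\tilde V\|_\infty$.

If $\Xi\le\ell\varepsilon^2$, this forces $d\le C\ell\varepsilon$. By (8) and Lemma A.5, that event has probability at most $C\ell\varepsilon+\mathsf{neg}$.

Otherwise $x<\Xi\le2x$ for some $x=2^i\ell\varepsilon^2$ with $i\ge0$. Since $\Xi\le C$, only $O(\ell)$ values of $x$ can occur. For such an $x$, (12) forces $d\le C\sqrt{\ell x}$. By (11), there are also arms $j\ne a$ such that, with $q=j\vee a$,

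$$A=a\qquad\text{and}\qquad G_j(h_q)>x\,n_{q\wedge m}/K.$$

By (13) and Lemma A.5, the probability of these events together is, up to a negligible term, at most

$$C\sqrt\ell\,\frac{h_qn_j}{\sqrt{x\,n_{q\wedge m}}}\cdot\frac{n_a}T\sqrt{\ell x}\;\le\;C\ell^2\,\frac{\varepsilon_q\sqrt{n_q}}{\sqrt{n_{q\wedge m}}}\cdot\frac{n_jn_a}{n_qT}\;\le\;C\ell^2\varepsilon.$$

The last inequality uses (3) and $n_jn_a/n_q=n_{j\wedge a}\le T$. Summing over $j$, $a$ and $x$ gives $C\ell^3\varepsilon+\mathsf{neg}$. ∎

### A.3 Proof of Proposition A.4

We first treat a waiting arm and a running arm separately. In these two lemmas we fix an arm $j$ and a level $\lambda\in\mathcal L$, and we drop the subscript $j$ except in $n_j$.

**Lemma A.6 (A waiting arm).** *Let $r=r(\lambda,\tau(\lambda))$. For every Borel $\chi:\mathbb R\to[0,1]$ and all $H,w>0$,*

$$\mathbb E\chi(r)=\int\chi g_\gamma+\mathsf{neg},$$

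$$\mathbb E[\chi(r);\,G(\lambda,H)>w]\le CHn_j\Big(\frac1{\sqrt w}+\frac f{\sqrt{n_j}}\Big)\int\chi g_\gamma+\mathsf{neg}.$$

*Proof.* Put $\alpha=(\lambda-\mu)/\sigma$ and $Y(u)=B(u)-\alpha u$. Then $u(J(u)-\lambda)=\sigma(Y(u)+\gamma\sqrt u)$. Consider the random set

$$\mathcal T=\{u>0:\ Y(u)=-\gamma\sqrt u,\ \ Y(v)>-\gamma\sqrt v\text{ for all }v\in[u/400,u)\}.$$

Attach to each $u\in\mathcal T$ the mark $\omega=(Y(uv)/\sqrt u)_{0\le v\le1}$. An interval $[u_0/400,u_0]$ contains at most one point of $\mathcal T$. That point, or $\infty$ if there is none, is a stopping time.

Let $\mathcal I_\alpha(du,d\omega)$ be the mean measure of the marked points. When $\alpha=0$, Brownian scaling makes it invariant under dilations of $u$. It is also locally finite in $u$. Hence $\mathcal I_0=u^{-1}du\,Q_0(d\omega)$ for a finite measure $Q_0$. The Cameron–Martin formula at the above stopping times gives

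$$\mathcal I_\alpha(du,d\omega)=e^{\alpha\gamma\sqrt u-\alpha^2u/2}\,\frac{du}u\,Q_0(d\omega).$$

Restrict to regular $u$ and substitute $r=\alpha\sqrt u$. We find that the regular point of $\mathcal T$ and its mark have the possibly defective law

$$g_\gamma(r)\,dr\;Q(d\omega),$$

for some measure $Q$ of mass at most one. In particular, this law is exactly a product.

Let $\mathcal H$ be the event that $|B(u)|\le0.9\gamma\sqrt u$ throughout $\mathcal W$. Its complement is negligible by Lemma A.1(a). On $\mathcal H$,

$$0.1f/\sqrt u\le J(u)-\mu\le1.9f/\sqrt u\qquad(u\in\mathcal W).$$

So on $\mathcal H$ we have $r(\lambda,\tau(\lambda))\in[0.1\gamma,1.9\gamma]$, and $\tau(\lambda)$ is the regular point of $\mathcal T$. This proves the first claim.

For the second claim we may assume $Hf\sqrt{n_j}\le1$, since otherwise it follows from the first. Write $\zeta=Hn_j(w^{-1/2}+f/\sqrt{n_j})$. We have

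$$G(\lambda,H)\le[\tau(\lambda-2H)-\tau(\lambda)]+[\tau(\lambda)-\tau(\lambda+H)],$$

and we bound the contribution of each bracket exceeding $w/2$.

Take levels $\lambda''<\lambda'$ in $[\lambda-2H,\lambda+20H]$. Both exceed $\mu$. On $\{\tau(\lambda')\le\bar u\}$, the process $u(J(u)-\lambda'')/\sigma$ is at most $CHn_j$ at time $\tau(\lambda')$. After that time it is a Brownian motion with drift at most $Cf/\sqrt{n_j}$. By Lemma A.1(c), conditionally on the path up to $\tau(\lambda')$, the event

$$\tau(\lambda'')-\tau(\lambda')\ge w/800$$

has probability at most $C\zeta$. The choice $(\lambda',\lambda'')=(\lambda,\lambda-2H)$ handles the first bracket, because $r$ is known at time $\tau(\lambda)$.

For the second bracket, let $\Gamma$ be the set of marks such that

$$\omega(v)+\gamma\sqrt v\le vH\sqrt{\bar u}/\sigma\quad\text{for some }v\in[1/400,\,1-w/(2\bar u)].$$

Work on $\mathcal H$, with $u=\tau(\lambda)$. The inequality defining $\Gamma$ says that $J(uv)\le\lambda+H\sqrt{\bar u/u}$, where $1\le\sqrt{\bar u/u}\le20$. On $[\kappa n_j,u/400]$ we have $J\ge\mu+2f/\sqrt u>\lambda+H$. Therefore

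$$\tau(\lambda)-\tau(\lambda+H)>w/2\ \Longrightarrow\ \omega\in\Gamma\ \Longrightarrow\ \tau(\lambda)-\tau(\lambda+20H)\ge w/800.$$

The second implication and the choice $(\lambda',\lambda'')=(\lambda+20H,\lambda)$ give $Q(\Gamma)\le C\zeta+\mathsf{neg}$. By the first implication and the product law, the second bracket contributes at most $Q(\Gamma)\int\chi g_\gamma+\mathsf{neg}$. ∎

**Lemma A.7 (A running arm).** *Let $u$ be regular and $D=D(u)$. Then $D$ is independent of $(B(v))_{v\ge u}$. For $r\in[\gamma/10,2\gamma]$ and Borel $\chi:[0,\infty)\to[0,1]$,*

$$\mathbb E[\phi(r-\gamma+D)\chi(D)]=g_\gamma(r)\int_0^\infty re^{-ry}\chi(y)\,dy+\mathsf{neg}.$$

*Proof.* By time inversion,

$$W(v)=\sqrt u\Big(\frac{B(u)}u-\frac{B(u/v)}{u/v}\Big),\qquad v\ge1,$$

is a Brownian motion with $W(1)=0$, independent of $(B(v))_{v\ge u}$. With $v_1=u/(\kappa n_j)\in[400,\kappa^{-2}]$,

$$D=\max_{1\le v\le v_1}\{W(v)+\gamma-\gamma\sqrt v\}.$$

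For $0<y<\gamma$, let $O^y(v)=(\gamma-y+W(v))/\sqrt v$. Then $D\ge y$ exactly when $O^y$ reaches $\gamma$ by time $v_1$. In the time scale $\log v$, $O^y$ is an Ornstein–Uhlenbeck process with scale function $S(x)=\int_0^xe^{z^2/2}dz$. So it reaches $\gamma$ before $0$ with probability $S(\gamma-y)/S(\gamma)$.

These hitting events decrease in $y$. Let $D^*$ be the supremum of those $y$ for which the event occurs, with $\sup\emptyset=0$. Then $D^*$ has density $e^{(\gamma-y)^2/2}/S(\gamma)$ on $(0,\gamma)$.

Outside a negligible event, both of the following hold.

- $W$ reaches $-\gamma$ by time $e^{\gamma^2}$. By the reflection principle, this fails with probability at most $C\gamma e^{-\gamma^2/2}$.
- $W(v')-W(v)<0.9\gamma\sqrt{v'}$ for all $1\le v\le v'\le e^{\gamma^2}$. Indeed, the process $W-\min W$ has the law of $|W|$, and we can apply Lemma A.1(a) on $O(\gamma^2)$ blocks.

When they hold, $D<\gamma$ and every $O^y$ reaches $0$ by time $e^{\gamma^2}$. Up to that time, $O^y$ cannot be at $\gamma$ after a visit to $0$, nor at any $v\ge100$. Hence $D=D^*$.

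Finally, completing the square gives

$$\phi(r-\gamma+y)\,\frac{e^{(\gamma-y)^2/2}}{S(\gamma)}=c_\gamma\,\phi(r-\gamma)\,e^{-ry},\qquad c_\gamma=\frac{e^{\gamma^2/2}}{S(\gamma)}\le2\gamma.$$

For $r\in[\gamma/10,2\gamma]$, the right side is $c_\gamma z_\gamma\,g_\gamma(r)\,re^{-ry}$. Its integral over $y>\gamma$ is negligible, because $\phi(r-\gamma)e^{-r\gamma}=\phi(r)e^{-\gamma^2/2}$.

The left side is a probability density on $\mathbb R\times(0,\gamma)$. Its mass on $r\notin[\gamma/10,2\gamma]$ is negligible: use the last identity for $r<0$, and the Gaussian tail for $r\ge0$. Thus $c_\gamma z_\gamma=1+\mathsf{neg}$, and the lemma follows. ∎

*Proof of Proposition A.4.*

*Uniqueness.* If two equilibria had levels $\lambda<\lambda'$, then $\nu_j>\nu_j'$ for all $j$. This is impossible, since both vectors sum to $T$. If $(\lambda,a)$ is an equilibrium, then $M_a$ is constant near $\nu_a$, so $\lambda=M_a(q)$ for a rational $q$. Each $M_a(q)=J_a(q)-\sigma_aD_a(q)/\sqrt q$ is a Gaussian variable plus an independent one, so it has no atoms. Since the arms are independent, almost surely no two of them share such a value.

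*A lower bound.* Fix $a$. For $\lambda\in\mathcal L$, put $u=u(\lambda)=T-\sum_{j\ne a}\tau_j(\lambda)$, which is nondecreasing in $\lambda$. Let $\mathcal A$ be the random set of $\lambda\in\mathcal L$ at which all $K$ counts are regular and $D_a(u)>0$.

Let $F(\lambda,y)\in[0,1]$ be measurable, and allow it to depend also on $(B_j)_{j\ne a}$. Define

$$\Pi_a(F)=\int_{\mathcal L}\mathbb E\Big[\mathbf 1\{\lambda\in\mathcal A\}\,\frac{\sqrt u}{\sigma_a}\,\phi\big(r_a(\lambda,u)-\gamma_a+D_a(u)\big)\,F(\lambda,D_a(u))\Big]d\lambda.$$

We claim that $\mathbb E[F(\Lambda,\tilde D);A=a]\ge\Pi_a(F)$.

Let $\xi=\sigma_aB_a(n_a/\kappa)/(n_a/\kappa)$, and let $\varphi$ be its density. On $\mathcal W_a$, the processes $J^0=J_a-\xi$, $M^0=M_a-\xi$ and $D_a$ are independent of $\xi$. Condition on them and on the other arms. Then $(\lambda,a)$ is an equilibrium exactly when

$$\lambda\in\mathcal A\qquad\text{and}\qquad\xi=\psi(\lambda):=\lambda-M^0(u(\lambda)).$$

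Since $M^0$ is nonincreasing, $\psi(\lambda')-\psi(\lambda)\ge\lambda'-\lambda$ for $\lambda<\lambda'$ in $\mathcal A$. So $\psi$ is injective and does not decrease Lebesgue measure. The conditional expectation of $F(\Lambda,\tilde D)\mathbf 1\{A=a\}$ is therefore at least

$$\int_{\mathcal A}F(\lambda,D_a(u))\,\varphi(\psi(\lambda))\,d\lambda.$$

Now fix $\lambda$ and the other arms, and hence $u$. We have $\psi(\lambda)=\lambda+\sigma_aD_a(u)/\sqrt u-J^0(u)$, and $D_a(u)$ is independent of $J^0(u)$. Also, $\mathbb E\varphi(x-J^0(u))$ is the density of $J_a(u)$ at $x$, which equals $(\sqrt u/\sigma_a)\,\phi(r_a(x,u)-\gamma_a)$. Taking expectations proves the claim.

*Evaluating $\Pi_a$.* Suppose $F$ is a function only of $y$ and of $r=(r_j)_{j\le K}$, where $r_j=r_j(\lambda,\tau_j(\lambda))$ for $j\ne a$ and $r_a=r_a(\lambda,u)$. Apply Lemma A.7 to arm $a$, and Lemma A.6 to each other arm. Since $g_\gamma\le C$ and $|\mathcal L|\sqrt T\le Cf$, the accumulated error is negligible. Thus

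$$\Pi_a(F)=\int_{\mathcal L}d\lambda\int\prod_{j\ne a}g_{\gamma_j}(r_j)\,dr_j\ \frac{\sqrt u}{\sigma_a}\,g_{\gamma_a}(r_a)\int_0^\infty r_ae^{-r_ay}F\,dy+\mathsf{neg}.$$

Here $\nu_j=\sigma_j^2r_j^2/(\lambda-\mu_j)^2$ and $u=T-\sum_{j\ne a}\nu_j$, and the integrand is zero if $u\le0$. With $(r_j)_{j\ne a}$ fixed,

$$\frac{dr_a}{d\lambda}=\frac{\sqrt u}{\sigma_a}\Big(1+\frac{\lambda-\mu_a}u\sum_{j\ne a}\frac{\nu_j}{\lambda-\mu_j}\Big)=\frac{\sqrt u}{\sigma_a\,p_a}.$$

Every $r_a$ in the support of $g_{\gamma_a}$ arises from exactly one $\lambda\in\mathcal L$, namely the level that solves (2). Changing variables from $\lambda$ to $r_a$ gives

$$\Pi_a(F)=\int\prod_jg_{\gamma_j}(r_j)\,dr_j\ p_a\int_0^\infty r_ae^{-r_ay}F\,dy+\mathsf{neg}=\mathbb E[F(\Theta^\circ);A^\circ=a]+\mathsf{neg}.$$

*Conclusion.* In particular $\sum_a\Pi_a(1)=1+\mathsf{neg}$. By uniqueness, $\sum_a\mathbb P(A=a)\le1$. Together with the lower bound, this gives $\mathbb P(A=a)=\Pi_a(1)+\mathsf{neg}$ for each $a$. So an equilibrium exists outside a negligible event.

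Applying the lower bound to both $F$ and $1-F$ now gives

$$\mathbb E[F(\Lambda,\tilde D);A=a]=\Pi_a(F)+\mathsf{neg}$$

for every admissible $F$. The choice $F=\mathbf 1_{\mathcal S}$ proves (8). For (9), we may assume that the prefactor is at most one, since otherwise (8) suffices. Take $F=\mathbf 1_{\mathcal S}\,\mathbf 1\{G_j(\lambda,H)>w\}$ and repeat the evaluation of $\Pi_a$, using the second claim of Lemma A.6 for arm $j$. ∎

### A.4 Proof of Proposition A.3

Work on $\mathcal G_1\cap\mathcal G_2$. Lemma A.2 and (5) give $|\underline I_j-M_j(N_j)|\le Cb_j$. It therefore suffices to show that

$$\underline I_i\ge\underline I_j-C(b_i+b_j)\qquad\text{for all }i,j.$$

Suppose arm $i$ is pulled at time $t>K$, when arms $i$ and $j$ have counts $k$ and $k'$. Comparing their indices gives

$$I_i(k)\ge I_j(k')-(f-f_t)\big(k'^{-1/2}-k^{-1/2}\big). \tag{$*$}$$

Let $k_i$ minimize $I_i$ on $\{1,\dots,N_i-1\}$, and let $t_i$ be the time of pull number $k_i+1$ of arm $i$. By Lemma A.2, $t_i\ge k_i\ge c_1n_i/800\ge n_K^{0.9}$. By (5), $I_i(k_i)\le\underline I_i+Cb_i$.

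Choose $\eta\in(0,1)$ with $0.1\eta^{-1/4}\ge1.9\sqrt{K/c_1}$. Call arm $i$ *large* if $n_i\ge\eta T/(2KC_1)$. Arm 1 is large. If $i$ is large, then $n_j\le Cn_i$ and $b_i\le Cb_j$ for every $j$.

**Case 1. Arm $i$ is large.** Put $t=t_i$ and $x=(T-t)/T$. We first show that $x$ is small.

Here $t\ge cT$, with $c$ depending only on $K,c_1,C_1$. By Lemma A.2, the count of each arm $j$ therefore stays in $\mathcal W_j$ from time $t-1$ onward. For $t\le t'\le T$, Assumption 2.2 gives

$$f-f_{t'}\le\beta f\log(T/t')\le C\beta fx.$$

Some arm $j$ is pulled more than $xT/K$ times during $[t,T]$. Apply $(*)$ at time $t$. Apply it again, with the roles exchanged, at the last pull of $j$. This gives

$$I_i(k_i)\ge I_j(N_{j,t-1})-\frac{C\beta fx}{\sqrt{n_j}},\qquad I_j(N_j-1)\ge\underline I_i-\frac{C\beta fx}{\sqrt{n_i}}.$$

Combining these and using (3),

$$\sqrt{n_j}\,\big(I_j(N_{j,t-1})-I_j(N_j-1)\big)\le C\beta fx+C\ell/f.$$

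By (6) and $f/n_j\le C/f$, the left side is at least $cfx-C\ell/f$. If $\beta_0$ is small enough, it follows that $x\le C\ell/f^2$.

Hence $f-f_t\le C\beta\ell/f\le C\ell\varepsilon$. Now $(*)$ at time $t$ gives $I_i(k_i)\ge\underline I_j-Cb_j$ for every arm $j$. Therefore $\underline I_i\ge\underline I_j-Cb_j$.

**Case 2. Arm $i$ is arbitrary.** By Case 1, it suffices to find a large arm $i'$ with $I_i(k_i)\ge\underline I_{i'}$.

If $t_i\ge\eta T$, let $i'$ be the arm pulled most often before time $t_i$. It is large by Lemma A.2(a). Its count is at least $k_i$, so $(*)$ gives the required inequality.

If $t_i<\eta T$, take $i'=1$. The value $I_i(k_i)$ is at least the winning index at time $t_i$, and hence at least the index of arm 1 at that time. Using $\mathcal G_1$ and $\beta\le1/4$,

$$I_i(k_i)\ge\mu_1+\frac{0.1f_{t_i}}{\sqrt{t_i}}\ge\mu_1+\frac{0.1\eta^{-1/4}f}{\sqrt T}\ge\mu_1+\frac{1.9f}{\sqrt{N_1}}\ge\underline I_1.$$

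The third inequality uses $N_1\ge c_1T/K$. ∎

### A.5 Proof of other lemmas

*Proof of Lemma A.2.* For every pair $(k,t)$ in the definition of $\mathcal G_1$, we have $f_t^2\ge\rho s^2\log(k\vee\bar n^{0.9})$. Applying Lemma A.1(a) on the blocks $[1.01^i,1.01^{i+1}]$ gives

$$\mathbb P(\mathcal G_1^c)\le2K\sum_{i\ge0}(1.01^i\vee\bar n^{0.9})^{-0.4\rho}\le C\bar n^{-0.35\rho}.$$

On $\mathcal G_1$, at any time $t\ge n_K^{0.9}$, an arm $j$ with count $k$ has index between $\mu_j+0.1f_t/\sqrt k$ and $\mu_j+1.9f_t/\sqrt k$. The same bounds with $t=T$ hold for $I_j(k)$, and they give (c).

For (a), suppose $N_j>n_j$. The last pull of $j$ then occurs after time $n_K$. Comparing with arm 1 at that time gives $\Delta_j\le1.9f/\sqrt{N_j-1}$. Since also $N_j\le T$, (1) gives $N_j\le C_1n_j$.

For (b), some arm is pulled at least $t/(2K)$ times during $(t/2,t]$. At the last of these times, $t'$, its count is at least $t/(4K)$. Comparing its index with that of arm $j$ gives

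$$N_{j,t}^{-1/2}\le10\Delta_j/f_{t'}+38\sqrt{K/t}.$$

Since $f_{t'}\ge f\sqrt{t/(2T)}$, (1) bounds the right side by $C\sqrt{T/(t\,n_j)}$. ∎

*Proof of Lemma A.5.* Regard the solution of (2) as a function of $r=R^\circ$. Implicit differentiation gives

$$r_j\frac{\partial L}{\partial r_j}=p_j(L-\mu_j),\qquad r_j\frac{\partial N_k^\circ}{\partial r_j}=2\big(\mathbf 1\{j=k\}-p_k\big)N_j^\circ. \tag{14}$$

Since $L\in\mathcal L$, we always have $N_j^\circ\asymp n_j$ and $p_j\asymp(n_j/T)^{3/2}$. In particular $p_a\le Cn_a/T$. So it suffices to show that $R_k^\circ$, $R_k^\circ+\mathcal E/R_k^\circ$ and $fN_k^\circ/n_{k\vee2}$ have bounded densities.

For the first, $z_\gamma\asymp1/\gamma$ gives $g_\gamma(r)\le C\phi(r-\gamma)$. The density of the second at $z$ is

$$\int_{r<z}g_{\gamma_k}(r)\,re^{-r(z-r)}dr\le C\int_{r<z}\gamma_ke^{-\gamma_k(z-r)/10}dr\le C.$$

For the third, let $j=k\vee2$ and condition on all coordinates of $R^\circ$ except the $j$th. Since $|\mathbf 1\{j=k\}-p_k|\ge p_1\ge c$, (14) shows that $fN_k^\circ/n_j$ is monotone in $r_j$, with derivative bounded away from zero. ∎

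## Appendix B. Proofs for Section 4

Write $U_j=R_j^\circ-\gamma_j$. Its density is proportional to $\phi(u)/(1+u/\gamma_j)$ on $[-0.9\gamma_j,\gamma_j]$.

*Proof of Corollary 4.1.* Let $u_\alpha(\gamma)=q_\alpha(\gamma)-\gamma$. The event $\hat\mu_k(\alpha)\le\mu_k$ is the event

$$R_k-\gamma_k\le(\hat\sigma_k/\sigma_k)\,u_\alpha(f/\hat\sigma_k).$$

For large $\gamma$, the distribution function of $U$ is $\Phi+O(1/\gamma)$ and has a bounded derivative in $\log\gamma$. Its density is bounded below on compact sets. Hence $u_\alpha(\gamma)=\Phi^{-1}(\alpha)+O(1/\gamma)$, and $u_\alpha$ is Lipschitz in $\log\gamma$.

Apply the maximal form of Bernstein's inequality to the centered rewards and their squares. On $\{N_k\in\mathcal W_k\}$ it gives $|\hat\sigma_k-\sigma_k|\le C\ell\varepsilon$, except with probability $C\varepsilon$. The random threshold above is then within $C\ell\varepsilon$ of $u_\alpha(\gamma_k)$. Now apply Theorem 3.1 to the two resulting rectangles, and use that the $R_k^\circ$ are independent with bounded densities. The claim about length follows from the estimate for $u_\alpha$. ∎

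*Proof of Corollary 4.2.* By Theorem 3.1, it suffices to treat $Z_k^\circ$. Put $\delta_i=L-\mu_i$, so that $p_i$ is proportional to $\sigma_i^2r_i^2/\delta_i^3$. By (14),

$$r_j\,\frac{\partial\log\delta_i}{\partial r_j}=\frac{p_j\delta_j}{\delta_i}\le C.$$

It follows that $p_k$ has bounded first and second derivatives in the variables $r_j/\gamma_j\in[1/10,2]$. Write $\gamma=\gamma_k$ and $p=p_k^\star$. At the fluid point,

$$p':=r_k\frac{\partial p_k}{\partial r_k}=p\Big(2-5p+3p\sum_jp_j^\star\sqrt{n_j/n_k}\Big),\qquad\text{so that}\quad1-p+p'=c_k^\star.$$

Since $\mathbb EU_j=O(1/f)$ and $\mathbb EU_j^2=O(1)$, Taylor's formula gives

$$\pi(u):=\mathbb P(A^\circ=k\mid U_k=u)=p+p'u/\gamma+O\big((1+u^2)/\gamma^2\big).$$

On its support, the density of $U_k$ is

$$g_\gamma(\gamma+u)=\phi(u)\Big(1-\frac u\gamma+\frac{u^2-1}{\gamma^2}+O\Big(\frac{1+|u|^3}{\gamma^3}\Big)\Big).$$

Hence $\mathbb P(U_k\le z)=\Phi(z)+\phi(z)(1/\gamma-z/\gamma^2)+O(\gamma^{-3})$. For $|z|\le\gamma/2$,

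$$\mathbb P(U_k\le z<Z_k^\circ)=\int_0^{z+0.9\gamma}g_\gamma(\gamma+z-y)\,\pi(z-y)\,e^{-(\gamma+z-y)y}\,dy.$$

We have $\phi(z-y)e^{-(\gamma+z-y)y}=\phi(z)e^{-\gamma y+y^2/2}$, and the last exponent is at most $-0.3\gamma y$ on the range of integration. So the integral equals

$$\phi(z)\Big(\frac p\gamma+\frac{(p'-p)z}{\gamma^2}\Big)+O(\gamma^{-3}).$$

Subtracting it from $\mathbb P(U_k\le z)$ proves the expansion for $|z|\le\gamma/2$. The remaining $z$ follow by monotonicity of the distribution function. ∎

*Proof of Corollary 4.3.* We have $\sqrt{n_k}\,(\bar\mu_k(N_k)-\mu_k)=\sigma_kZ_k\sqrt{n_k/N_k}$. Clip $N_k$ to $\mathcal W_k$ and $Z_k$ to $[-C\sqrt\ell,C\sqrt\ell]$, with $C$ large. The clipped product is a signed mixture of indicators of rectangles, of total mass $O(\sqrt\ell)$. By Theorem 3.1, its expectation is within $C\sqrt\ell\,\mathrm{err}_m$ of its value in the model.

Clipping introduces three errors.

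- On $\mathcal G_1$ we have $N_k\in\mathcal W_k$, and Lemma A.1(a) bounds the error by $C\varepsilon$.
- The variable $\sup_j|\bar\mu_k(j)-\mu_k|$ has bounded moments of every order. By Hölder's inequality, Lemma A.2 and $\ell\le Cn_k$, the event $\mathcal G_1^c$ contributes at most $C\sqrt{n_k}\,\bar n^{-\rho/3}$.
- In the model, $N_k^\circ\in\mathcal W_k$ and $|Z_k^\circ|\le|U_k|+10\mathcal E/\gamma_k$, with $\gamma_k\ge c\sqrt\ell$. The error is again at most $C\varepsilon$.

It remains to compute $\mathbb E[Z_k^\circ F]$ for $F=\sqrt{n_k/N_k^\circ}$. On its support, $g_\gamma'(r)=-(r-\gamma+1/r)\,g_\gamma(r)$, and its boundary values are negligible. Integration by parts gives

$$\mathbb E[U_kF]=\mathbb E\big[\partial F/\partial r_k-F/R_k^\circ\big]+\mathsf{neg}.$$

By (14), $\partial F/\partial r_k=-(1-p_k)F/r_k$. The exponential term in $Z_k^\circ$ contributes $\mathbb E[p_kF/R_k^\circ]$. Adding these,

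$$\mathbb E[Z_k^\circ F]=-2\,\mathbb E\big[(1-p_k)F/R_k^\circ\big]+\mathsf{neg},$$

which proves the corollary. ∎
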